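# A Short Proof of the Convergence Bound for Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, edge nodes run gradient descent on their own data and periodically average their parameters. Wang et al. bounded the optimality gap of this procedure for convex losses and non-identical data distributions, and used the bound to control the aggregation frequency. We give a short proof of their bound, with the same assumptions, step sizes, and constants. The proof applies the classical gradient descent inequality at each node, averages the results, and completes a square. It needs neither an auxiliary centralized trajectory nor an estimate of how far the nodes drift apart. The same argument gives a smaller bound and covers aggregation intervals of varying length.

## I. Introduction

Devices at the network edge often hold data that is too large or too sensitive to upload. Federated learning [2] trains a shared model on such data by alternating two operations. Each node performs $\tau$ *local updates* on its own loss, and a *global aggregation* then averages the resulting parameters. A larger $\tau$ saves communication, but it lets each node move further toward its own objective.

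Wang et al. [1] quantified this trade-off. Their main theorem [1, Theorem 2] bounds the optimality gap of the best aggregated parameter, for every $\tau$ and every step size up to the inverse of the smoothness constant. Their control algorithm chooses $\tau$ by minimizing this bound.

The apparent difficulty in proving the bound is that the local parameters separate between aggregations. We show that their separation never has to be estimated. By convexity, averaging increases the loss by an amount that is at most *linear* in the separation. It also decreases the mean squared distance to the optimum by an amount that is *quadratic* in the separation. The net effect is bounded above, however large the separation is.

The contributions are the following.

1. We prove [1, Theorem 2] in full from the classical gradient descent inequality and one averaging lemma. No result of [1] is used.
2. The proof shows that one term of the bound can be deleted. It also removes the exponential dependence on $\tau$ and the dependence on the unknown trajectory.
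3. The averaging lemma directly gives a guarantee when $\tau$ changes during training, as it does in the control algorithm.

## II. Related Work

The proof in [1] restarts a centralized gradient descent after each aggregation. An induction bounds the distance from each node to this trajectory, and a second recursion does the same for the average of the nodes. Three further lemmas control the reciprocal of the centralized optimality gap. These estimates are joined across intervals under a hypothetical lower bound on the gaps, which is finally removed by contradiction. Altogether, the argument takes an auxiliary theorem and five lemmas. Comparison with a centralized trajectory was later carried over to momentum methods [3], [4].

Another line of analysis follows the average of the local parameters at every iteration [5], [6]. It combines a one-step progress inequality with a separate lemma that bounds the drift of the nodes. The short analysis in [5], for example, has this form and uses a step size inversely proportional to $\tau$. These results concern a time average of the iterates and smaller step sizes, so they do not give the theorem of [1] as stated.

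The closest method that we know is due to Qin, Etesami, and Uribe [7]. They relate local progress directly to global progress and use the disagreement among nodes as a helpful term. FedExP [8] likewise views a whole local run as an approximate projection. Both of these arguments assume that the local losses share a minimizer. Our Lemma 2 uses the helpful term without that assumption.

The closest rate is due to Patel et al. [9]. For exact gradients with mean squared divergence at most $\zeta^2$, their single-machine-style analysis gives $O(\beta r^2/T+\zeta r/\sqrt K)$ in the notation below. Tuning the step size in our Proposition 1 gives the same rate, and we claim no novelty for it.

Two of our tools are standard. Lemma 1 is the usual analysis of gradient descent, as in [10]. Absorbing a linear error into a negative quadratic term is familiar from stochastic optimization [11]. What we add is the use of these tools over a whole aggregation interval, together with the short passage from the resulting estimate to the exact bound of [1].

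Section III fixes the setting, and Section IV proves the bound. Section V treats varying intervals, and Section VI concludes.

## III. Preliminaries and Definitions

### A. Loss Function

There are $N$ nodes. Node $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $p_i\ge0$, where $\sum_i p_i=1$. In [1], $p_i$ is the fraction of the data stored at node $i$. The global loss is

$$F(\mathbf w)\triangleq\sum_i p_iF_i(\mathbf w),$$

and $\mathbf w^*$ denotes a minimizer of $F$, which is assumed to exist as in [1]. All norms are Euclidean.

### B. Distributed Gradient Descent

Fix a step size $\eta>0$, positive integers $\tau$ and $K$, and an initial parameter $\mathbf w(0)$. Let $T\triangleq K\tau$. Interval $k=1,\dots,K$ consists of two operations.

1. Each node $i$ starts from $\mathbf w((k-1)\tau)$ and applies the update $\mathbf z\mapsto\mathbf z-\eta\nabla F_i(\mathbf z)$ a total of $\tau$ times, reaching $\mathbf w_i(k\tau)$.
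2. The aggregator sets $\mathbf w(k\tau)\triangleq\sum_i p_i\mathbf w_i(k\tau)$.

As in [1, Eq. (6)], the output is the best of the initial and aggregated parameters:

$$\mathbf w^{\mathrm f}\triangleq\operatorname*{arg\,min}_{\mathbf w\in\{\mathbf w(k\tau)\,:\,k=0,1,\dots,K\}}F(\mathbf w). \tag{1}$$

We write

$$\Delta\triangleq F(\mathbf w^{\mathrm f})-F(\mathbf w^*),\qquad r\triangleq\|\mathbf w(0)-\mathbf w^*\|.$$

If $r=0$, then $\Delta=0$ and there is nothing to prove. We therefore take $r>0$.

## IV. Convergence Analysis

### A. Definitions

Throughout this section, the hypotheses are those of [1].

**Assumption 1.** Every $F_i$ is convex, $\rho$-Lipschitz, and $\beta$-smooth. The last condition means that $\nabla F_i$ is $\beta$-Lipschitz, where $\beta>0$.

**Definition 1 (Gradient Divergence).** The constants $\delta_i$ satisfy $\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|\le\delta_i$ for all $\mathbf w$, and $\delta\triangleq\sum_i p_i\delta_i$.

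As a weighted average, $F$ is also convex and $\beta$-smooth. The only outside fact that we need is that every $\beta$-smooth function $f$ satisfies [12, Lemma 3.4]

$$f(\mathbf y)\le f(\mathbf x)+\nabla f(\mathbf x)^{\mathrm T}(\mathbf y-\mathbf x)+\frac\beta2\|\mathbf y-\mathbf x\|^2\quad\text{for all }\mathbf x,\mathbf y. \tag{2}$$

Let $\sigma^2(\mathbf w)\triangleq\sum_i p_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2$ be the variance of the local gradients. The differences $\nabla F_i-\nabla F$ have weighted mean zero, and the Lipschitz condition gives $\|\nabla F_i\|\le\rho$. Hence, by the Cauchy–Schwarz inequality,

$$\sigma^2(\mathbf w)=\sum_i p_i\nabla F_i(\mathbf w)^{\mathrm T}\big(\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\big)\le\rho\delta. \tag{3}$$

The bound of [1] is expressed through

$$h(\tau)\triangleq\frac\delta\beta\big((1+\eta\beta)^\tau-1\big)-\eta\delta\tau,\qquad
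\varphi\triangleq\frac{1-\beta\eta/2}{\max_{0\le k<K}\|\mathbf w(k\tau)-\mathbf w^*\|^2}.$$

In [1], $\varphi$ is written using the starting points of the centralized trajectories. Those points are $\mathbf w(k\tau)$ by definition, so the constant is the same.

### B. Main Results

We begin with gradient descent on a single function. The comparison point $\mathbf u$ is arbitrary, which matters because $\mathbf w^*$ need not minimize any local loss.

**Lemma 1.** *Let $f$ be convex and $\beta$-smooth, and let $\eta\le1/\beta$. If $n$ gradient steps on $f$ lead from $\mathbf x$ to $\mathbf y$, then for every $\mathbf u$,*

$$2\eta n\big(f(\mathbf y)-f(\mathbf u)\big)\le\|\mathbf x-\mathbf u\|^2-\|\mathbf y-\mathbf u\|^2.$$

*Proof.* The case $n=1$ follows from (2) and convexity, and the general case follows by summation. The Appendix gives this classical calculation. ∎

The next lemma says that a whole interval of distributed gradient descent obeys the same inequality, up to one error term.

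**Lemma 2.** *Let $\eta\le1/\beta$. If $\tau$ local updates followed by an aggregation lead from $\mathbf x$ to $\mathbf y$, then*

$$2\eta\tau\big(F(\mathbf y)-F(\mathbf w^*)\big)\le\|\mathbf x-\mathbf w^*\|^2-\|\mathbf y-\mathbf w^*\|^2+\eta^2\tau^2\sigma^2(\mathbf y). \tag{4}$$

*Proof.* Let $\mathbf y_i$ be the parameter of node $i$ just before aggregation, and put

$$\mathbf d_i\triangleq\mathbf y-\mathbf y_i,\qquad \mathbf e_i\triangleq\nabla F_i(\mathbf y)-\nabla F(\mathbf y).$$

Convexity gives $F_i(\mathbf y)\le F_i(\mathbf y_i)+\nabla F_i(\mathbf y)^{\mathrm T}\mathbf d_i$. Combining this with Lemma 1 for $f=F_i$ and $\mathbf u=\mathbf w^*$, we obtain

$$2\eta\tau\big(F_i(\mathbf y)-F_i(\mathbf w^*)\big)\le\|\mathbf x-\mathbf w^*\|^2-\|\mathbf y_i-\mathbf w^*\|^2+2\eta\tau\nabla F_i(\mathbf y)^{\mathrm T}\mathbf d_i. \tag{5}$$

Since $\sum_i p_i\mathbf d_i=\mathbf 0$, we have

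$$\sum_i p_i\|\mathbf y_i-\mathbf w^*\|^2=\|\mathbf y-\mathbf w^*\|^2+\sum_i p_i\|\mathbf d_i\|^2,\qquad
\sum_i p_i\nabla F_i(\mathbf y)^{\mathrm T}\mathbf d_i=\sum_i p_i\mathbf e_i^{\mathrm T}\mathbf d_i.$$

The weighted average of (5) is therefore

$$2\eta\tau\big(F(\mathbf y)-F(\mathbf w^*)\big)\le\|\mathbf x-\mathbf w^*\|^2-\|\mathbf y-\mathbf w^*\|^2+\sum_i p_i\big(2\eta\tau\,\mathbf e_i^{\mathrm T}\mathbf d_i-\|\mathbf d_i\|^2\big).$$

The expression in the last parentheses equals $\eta^2\tau^2\|\mathbf e_i\|^2-\|\mathbf d_i-\eta\tau\mathbf e_i\|^2$. Discarding the subtracted square gives (4). ∎

Summing over the intervals gives a bound that is linear in $\tau$.

**Theorem 1.** *If $\eta\le1/\beta$, then*

$$\Delta\le\frac{r^2}{2\eta T}+\eta\rho\delta(\tau-1). \tag{6}$$

*Proof.* For $\tau=1$, each interval maps $\mathbf x$ to $\sum_i p_i(\mathbf x-\eta\nabla F_i(\mathbf x))=\mathbf x-\eta\nabla F(\mathbf x)$. Thus (6) follows from Lemma 1 with $f=F$, $n=T$, and $\mathbf u=\mathbf w^*$.

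For $\tau\ge2$, sum (4) over the $K$ intervals. The squared distances telescope, so (1) and (3) give

$$2\eta T\Delta\le r^2+K\eta^2\tau^2\rho\delta.$$

Divide by $2\eta T=2\eta K\tau$ and use $\tau/2\le\tau-1$. ∎

The bound of [1] now follows by multiplying (6) by $\Delta$.

**Theorem 2 (Wang et al. [1, Theorem 2]).** *If $\eta\le1/\beta$, then*

$$F(\mathbf w^{\mathrm f})-F(\mathbf w^*)\le\frac1{2\eta\varphi T}+\sqrt{\frac1{4\eta^2\varphi^2T^2}+\frac{\rho h(\tau)}{\eta\varphi\tau}}+\rho h(\tau). \tag{7}$$

*Proof.* We have

$$0\le\Delta\le\frac{\beta r^2}2,\qquad r^2\le\frac1\varphi,\qquad h(\tau)\ge\frac{\eta^2\beta\delta\,\tau(\tau-1)}2.$$

The first follows from $F(\mathbf w^{\mathrm f})\le F(\mathbf w(0))$ and (2) at $\mathbf x=\mathbf w^*$, where $\nabla F$ vanishes. The second follows by taking $k=0$ in the definition of $\varphi$. The third keeps only the terms up to second order in the binomial expansion of $(1+\eta\beta)^\tau$.

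Multiplying (6) by $\Delta$ and applying these three facts yields

$$\Delta^2\le\frac{r^2}{2\eta T}\,\Delta+\frac{\beta r^2}2\,\eta\rho\delta(\tau-1)\le\frac{\Delta}{\eta\varphi T}+\frac{\rho h(\tau)}{\eta\varphi\tau}. \tag{8}$$

An inequality $\Delta^2\le a\Delta+b$ implies $\Delta\le a/2+\sqrt{a^2/4+b}$. Hence $\Delta$ is at most the sum of the first two terms in (7). The third term is non-negative. ∎

The proof shows that the final term $\rho h(\tau)$ in (7) is unnecessary. Solving the first inequality in (8) gives the sharper bound

$$\Delta\le\frac{r^2}{4\eta T}+\sqrt{\frac{r^4}{16\eta^2T^2}+\frac{\eta\beta\rho\delta(\tau-1)r^2}{2}}. \tag{9}$$

For fixed $T$ and $\rho\delta>0$, this bound grows like $\sqrt\tau$, whereas $h(\tau)$ grows exponentially. It also involves only the initial distance $r$, whereas $\varphi$ depends on the parameters produced during training.

## V. Extension to the Control Algorithm

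Theorem 2 concerns a fixed $\tau$, but the control algorithm of [1] selects a new value at each aggregation. Lemma 2 treats one interval at a time, so it applies to this setting when full local gradients are used.

**Proposition 1.** *Suppose only that every $F_i$ is convex and $\beta$-smooth, and let $\eta\le1/\beta$. Let the intervals have arbitrary positive integer lengths $\tau_1,\dots,\tau_K$, possibly chosen during training. Put $t_k\triangleq\tau_1+\dots+\tau_k$ and $T\triangleq t_K$. Then*

$$\min_{1\le k\le K}F(\mathbf w(t_k))-F(\mathbf w^*)\le\frac{r^2}{2\eta T}+\frac\eta{2T}\sum_{k=1}^K\tau_k^2\,\sigma^2(\mathbf w(t_k)).$$

*Proof.* Lemmas 1 and 2 use only convexity and smoothness. Apply (4) with $\tau=\tau_k$, sum over $k$, and divide by $2\eta T$. ∎

Here the data distribution enters only through the gradient variance at the aggregated parameters, which the aggregator can compute from the nodes' gradients. No global Lipschitz bound on the losses is required, so quadratic losses are covered as well.

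## VI. Conclusion

We have derived the convergence bound of Wang et al. by averaging the classical gradient descent inequality over the nodes. The decrease in squared distance caused by aggregation absorbs the disagreement among the nodes. This removes the need for the centralized trajectory, the drift recursions, the reciprocal gaps, and the argument by contradiction. Whether (6) or (9) is a better objective than (7) for choosing $\tau$ in practice remains a question for experiments.

## Appendix: Proof of Lemma 1

Let $\mathbf x=\mathbf z_0,\dots,\mathbf z_n=\mathbf y$ be the iterates, so that $\mathbf z_{j+1}=\mathbf z_j-\eta\mathbf g_j$ with $\mathbf g_j\triangleq\nabla f(\mathbf z_j)$. Using (2) with $\eta\beta\le1$, and then convexity, we have

$$
\begin{aligned}
f(\mathbf z_{j+1})&\le f(\mathbf z_j)-\frac\eta2\|\mathbf g_j\|^2\\
&\le f(\mathbf u)+\mathbf g_j^{\mathrm T}(\mathbf z_j-\mathbf u)-\frac\eta2\|\mathbf g_j\|^2\\
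&=f(\mathbf u)+\frac{\|\mathbf z_j-\mathbf u\|^2-\|\mathbf z_{j+1}-\mathbf u\|^2}{2\eta}.
\end{aligned}
$$

The first line shows that the loss never increases, so $f(\mathbf y)\le f(\mathbf z_{j+1})$. Replace the left-hand side by $f(\mathbf y)$ and sum over $j=0,\dots,n-1$. ∎
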